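# Robust Pseudo-Markets for Reusable Resources with Demands Correlated over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A public resource is shared without money among $n$ agents, each of whom needs it for runs of consecutive rounds. Known mechanisms guarantee every agent a constant fraction of her *ideal utility* however the others behave, but they rely on demands being independent over time or mixing quickly. We remove this assumption. An agent's values and durations may follow any stochastic process, known to her but not to the mechanism, and her rivals may learn all her information one round after she does. Her benchmark is the best schedule that never exceeds her fair share and whose expected value is spread evenly over the horizon. For stationary ergodic demands, this is asymptotically at least the usual ideal utility.

We introduce a pseudo-market in which agents trade claims on future rounds. Its guarantees hold in expectation, at every horizon, with no additive loss. With one unit and equal shares, each agent secures $1/54$ of her benchmark. The prices come from the matching polynomial and take time exponential in $n$ to compute. With $L\ge 16\ln n$ units and any shares, efficiently computable prices secure $3/4-2\sqrt{(\ln n)/L}$, and the constant $3/4$ is best possible. For every $L$ and every vector of shares, we determine the best guarantee valid at all horizons, up to a universal constant. For one unit and shares within a factor $R$ of each other, its worst case is $\Theta(\log\log R/\log R)$.

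## 1 Introduction

This paper asks whether a reusable public resource can be shared fairly when demands are predictable. Banerjee, Fikioris and Tardos [BFT23] modeled research groups that share an instrument, such as a telescope, and need it for uninterrupted runs of varying length. They showed that an auction in artificial credits lets every agent secure about half of her ideal utility, whatever the others do. In their model each agent's demand is drawn afresh in every round. Demand for an instrument often departs from this in several ways:

- *Persistence and periodicity:* One discovery leads to weeks of follow-up, and a transiting planet must be observed at regular intervals.
- *Gradual warning:* A group may know roughly when it will need the instrument long before it knows exactly.
- *Few decisive events:* A whole season's value may rest on one or two long runs.
- *Leaked information:* Rivals observe a group's activity and can infer its plans.

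These features break the known arguments. Suppose Alice needs every $n$-th round, with a random offset. Once her rivals learn the offset, they have $n-1$ times her budget with which to outbid her on those rounds. Mechanisms that detect such behavior statistically need many small, nearly independent events. Here one random event decides Alice's entire future.

Alice's remaining advantage is that she learns her own information first. We show that a suitable market turns this advantage into a guarantee that does not depend on the correlation at all.

### 1.1 Overview of results and techniques

There are $L$ identical units, $T$ rounds, and $n$ agents with fair shares $\alpha_i$. Values and durations need not be bounded, independent over time, Markovian or mixing. A mechanism is *$c$-robust* if each agent can secure a $c$ fraction of her ideal utility in expectation, against rivals who collude and see her whole past. We use a finite-horizon form of ideal utility, which requires a schedule to respect the agent's share surely and to favor no round in expectation. Section 4 shows that no constant guarantee survives if either requirement is dropped.

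Our results are as follows.

- **One unit.** With equal shares there is a $1/54$-robust pseudo-market for every $n$ and $T$ (Theorem 5.3). Computing its prices takes time exponential in $n$.
- **Many units.** If $L\ge16\ln n$, then for any shares and horizon there is a $(3/4-2\sqrt{(\ln n)/L})$-robust pseudo-market with explicit prices (Theorem 7.1). For $2L$ agents with equal shares and even $T$, no mechanism beats $3/4$ (Theorem 6.1).
- **All shares and capacities.** A greedy rule divides the agents into $m$ *tiers* according to their shares. The best factor attainable at all horizons is $\Theta(\min\{1,L/m\})$, with universal constants (Theorem 7.2). In particular, very unequal shares rule out a constant guarantee for one unit. No such obstruction exists for independent demands [BFT23].

Each agent holds two assets for every round: *access*, which gives her a chance of using the resource, and *protection*, which limits the access that others can accumulate. She may exchange her portfolio for any other of no greater cost at the posted prices. Her strategy is to hold assets in proportion to her current forecast of her own values, rescaled to be affordable. Prices are posted before anyone else knows her latest news, so the rescaling factor is essentially a nonnegative martingale. We use only its mean, which is why no concentration over time is needed.

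The harder task is to find prices under which *every* sequence of affordable trades leaves *every* agent protected. Exponential congestion prices lose a term that grows with $\log n$, because all rivals can spend their wealth against one victim. That loss is acceptable when $L$ is large. For a single unit we instead use the matching polynomial of the weighted graph of conflicts between agents. It is affine in each agent's portfolio, so it defines linear prices, and its positivity bounds the conflict at every vertex by a constant.

### 1.2 Paper outline

Section 2 reviews earlier work. Section 3 describes the model and the market, and Section 4 defines the benchmark. Section 5 gives the trading strategy and the single-unit guarantee. Section 6 proves the impossibility results, and Section 7 treats many units and general shares.

## 2 Related Literature

Robust guarantees relative to ideal utility were introduced by Gorokh, Banerjee and Iyer [GBI21] for independent single-round demands, and extended to multi-round demands in [BFT23]. Later work improved the single-round constant [LFBT25, Csó25]. Fikioris, Banerjee and Tardos [FBT25] studied correlation over time. For single-round demands driven by a Markov chain with decorrelation parameter $\gamma$, they show that dynamic max-min fairness guarantees a $\Theta(\gamma)$ fraction. This vanishes as demands become predictable. Their multi-round result assumes independence.

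The closest work in method is the guaranteed utility mechanism of Csóka, Liu, Rodivilov and Teytelboym [CLRT24]. As in Athey and Segal [AS13], an agent is charged for the effect of each new report on the others, and a truthful agent's charges have mean zero. Our market uses the same principle. Csóka [Csó25] gives prior-free versions that cover Markovian demands, and Lin et al. [LOFBT26] give an efficient version for queued jobs. Without money, these mechanisms have an additive loss that is small only when each report has a small effect relative to the horizon. In that regime they achieve better constants than ours, and can match an informed planner. Theorem 6.1 shows that matching the planner is impossible in our setting. For non-strategic independent requests, Aminian, Niazadeh and Nuti [ANN26] serve a $1-O(1/\sqrt L)$ fraction of demand.

We also borrow several tools. Pricing by the gradient of a potential is standard in automated market making [Han03, ACV13], and holding assets in proportion to one's beliefs goes back to Kelly [Kel56]. The facts we need about the matching polynomial belong to the theory of Heilmann and Lieb [HL72], Shearer [She85], and Scott and Sokal [SS05]. We reprove them below. Using a multi-affine polynomial to avoid a logarithmic loss is inspired by Marcus, Spielman and Srivastava [MSS15]. Nested intervals and the grouping of scales give $\log/\log\log$ bounds for online interval allocation [IW11, CMT19]. We adapt both ideas, with fair shares determining the scales.

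## 3 Reusable Resources and Futures Pseudo-Markets: Basic Setting

### 3.1 Allocating a resource under correlated demands

There are $n$ agents, $T$ rounds and $L$ identical units. Agent $i$ has a fair share $\alpha_i>0$, with $\sum_i\alpha_i=1$. Her *entitlement* is $\lambda_i=\min\{1,\alpha_iL\}$, so $\sum_i\lambda_i\le L$. When discussing one agent, whom we call Alice, we omit her subscript.

In round $t$ Alice has a demand $(V[t],K[t])$, with per-round value $V[t]\ge0$ and integer duration $K[t]\ge1$. She earns $V[t]K[t]$ if this demand is given a unit for all of the rounds $[t,t+K[t]-1]$, and nothing from it otherwise. She runs at most one job at a time. Jobs are not interrupted, and a job started by round $T$ may finish. We assume only that $\mathbb E[V[t]K[t]]<\infty$.

Alice's information is a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, with $\mathcal F_0$ trivial. Here $\mathcal F_t$ contains her demands up to round $t$, her private coins, and any signals she has received about later demands. She knows the law of this process.

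The other agents are controlled by an *adversary* who knows Alice's law and strategy. Their actions in round $t$ may depend on $\mathcal F_{t-1}$, on everything that has happened in the mechanism so far, and on a random seed. The seed, the mechanism's coins and $\mathcal F_T$ are mutually independent. This covers ordinary rivals whose own demand processes are independent of Alice's, since those processes can be made part of the seed.

### 3.2 The Futures Pseudo-Market

Agent $i$ holds a portfolio $h_i=(a_i,b_i)\in\mathbb R_+^T\times\mathbb R_+^T$. We call $a_i[s]$ her *access* and $b_i[s]$ her *protection* for round $s$.

A market is specified by initial portfolios and a potential $\Phi(h_1,\dots,h_n)$ that is affine in each $h_i$ separately. Agent $i$'s price vector is $p_i=\nabla_{h_i}\Phi$. It depends only on the other agents' portfolios.

> **Algorithm 1: Futures Pseudo-Market**
>
> Initially no coordinate is locked. In each round $t$, agents $i=1,\dots,n$ take turns as follows.
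>
> 1. *Trade.* Post $p_i$. Agent $i$ replaces $h_i$ by any $h_i'\ge0$ that agrees with $h_i$ on her locked coordinates and satisfies $\langle p_i,h_i'\rangle\le\langle p_i,h_i\rangle$.
> 2. *Request.* If none of her earlier requests covers round $t$, she may request a duration $d$. The request *covers* $[t,t+d-1]$. The coordinates $a_i[s]$ for covered $s\le T$ become permanently locked. The request's *weight* $y$ is the minimum of $1$ and these coordinates.
> 3. *Allocate.* A fresh coin makes the request *active* with probability $y$. An active request receives a unit for $d$ rounds if one is free. Every other request is rejected.

Because $\Phi$ is affine in $h_i$, a trade changes it by exactly $\langle p_i,h_i'-h_i\rangle$. Hence $\Phi$ never increases.

## 4 Individual Benchmarks: Ideal Utility over a Finite Horizon

Ideal utility measures what Alice could earn with no competition if she kept to her share. A *plan* is a sequence of $\mathcal F_t$-measurable indicators $Z[t]$ such that the intervals $[t,t+K[t]-1]$ with $Z[t]=1$ are disjoint. For a plan, write

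$$Y[t]=V[t]K[t]Z[t],\qquad W[s]=\sum_{t\le s}V[t]Z[t]\,\mathbf 1\{t+K[t]>s\}.$$

Thus $Y[t]$ is the total value of the job started in round $t$, and $W[s]$ is the per-round value of the job running in round $s$.

**Definition 4.1 (Ideal utility).** A plan is *fair with rate $v$* if

$$\sum_{t=1}^TK[t]Z[t]\le\lambda T\quad\text{almost surely,}\tag{1}$$

$$\mathbb E\,Y[t]=v\quad\text{and}\quad\mathbb E\,W[t]\le v\qquad\text{for all }t\in[T].\tag{2}$$

Alice's *ideal utility* $v_T^\star$ is the supremum of the rates of fair plans.

Condition (2) holds automatically when the law of $(V[t],K[t],Z[t])$ does not depend on $t$. Indeed, in that case

$$\mathbb E\,W[s]=\sum_{d=0}^{s-1}\mathbb E[VZ\mathbf 1\{K>d\}]\le\mathbb E[VKZ].$$

**Definition 4.2 (Robustness).** For given shares, $L$ and $T$, a mechanism is *$c$-robust* if the following holds for every agent, every demand and information process, and every $c'<c$. She has a strategy with expected utility at least $c'v_T^\star T$ against every adversary.

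Both conditions in Definition 4.1 are needed. Take one unit, equal shares and $T\ge n$. Without (2), every agent might want only round 1, and someone would receive at most a $1/n$ fraction of her benchmark. If (1) were required only in expectation, each agent might want all rounds with probability $1/n$ and none otherwise. When all rivals pretend to want all rounds, someone again receives at most a $1/n$ fraction.

The next proposition, proved in Appendix A, shows that nothing is lost relative to the long-run benchmark.

**Proposition 4.3.** *Suppose Alice's observations form a stationary ergodic process indexed by $\mathbb Z$, and that in each round $t\ge1$ she knows its history up to $t$. Suppose a time-invariant rule based on this history selects disjoint jobs with $\mathbb E[KZ]\le\lambda$ and $\mathbb E[VKZ]=v$. Then $\liminf_{T\to\infty}v_T^\star\ge v$. In particular, for i.i.d. demands with bounded durations, $\liminf_Tv_T^\star$ is at least the ideal utility of [BFT23].*

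## 5 Allocating a Single Unit: Robustness Guarantees

We first describe Alice's strategy and prove two lemmas that hold for any $L$. Assume for now that prices are always nonnegative. Assume also that her initial portfolio satisfies $a[s]\ge\theta\lambda$ and $b[s]\ge\kappa/T$ for all $s$, where $\theta,\kappa>0$.

Fix a fair plan with rate $v>0$. Alice's *forecast portfolio* $f_t$ has access and protection coordinates

$$f_t^a[s]=\frac{\theta\lambda}{v}\,\mathbb E\big[W[s]\mid\mathcal F_t\big],\qquad f_t^b[s]=\frac{\kappa}{vT}\,\mathbb E\big[Y[s]\mid\mathcal F_t\big].$$

By (2), her initial portfolio dominates $f_0$.

> **Forecast Trading Policy** (with parameter $\eta>0$ and $D_0=1$)
>
> - At her turn in round $t$, Alice computes the costs $C_t^{\rm old}$ and $C_t^{\rm new}$ of $f_{t-1}$ and $f_t$. Both use the current prices and only her unlocked coordinates.
> - She sets $D_t=D_{t-1}\,C_t^{\rm new}/C_t^{\rm old}+\eta/T$, reading the ratio as $1$ if $C_t^{\rm old}=0$.
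> - She sets her unlocked coordinates to those of $f_t/D_t$.
> - If $Z[t]=1$, she requests duration $K[t]$.

The parameter $\eta$ only keeps $D_t$ positive. Let $\mathrm{Blk}[t]$ indicate that no unit is free at Alice's turn in round $t$. The first lemma reduces her guarantee to a bound on blocking.

**Lemma 5.1.** *Against any adversary, the policy is almost surely feasible, $\mathbb E\,D_T=1+\eta$, and Alice's final protection is*

$$b[s]=\frac{\kappa\,Y[s]}{vT\,D_T}.\tag{3}$$

*If $\mathbb E\sum_tY[t]\,\mathrm{Blk}[t]\le\delta vT$, then for every $q\in[0,1]$ her expected utility is at least*

$$vT\left(q(1-\delta)-\frac{q^2(1+\eta)}{4\theta}\right).\tag{4}$$

*Proof.* Before her trade in round $t$, Alice's unlocked holdings dominate those of $f_{t-1}/D_{t-1}$. They are therefore worth at least $C_t^{\rm old}/D_{t-1}$. If $C_t^{\rm old}>0$, the definition of $D_t$ gives $C_t^{\rm new}/D_t\le C_t^{\rm old}/D_{t-1}$, so the trade is affordable.

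Let $\mathcal G_t$ be generated by $\mathcal F_t$, the adversary's seed, and all the mechanism's coins. By independence, $f_t$ is a martingale with respect to $\mathcal G_t$. Everything that happens before Alice's turn in round $t$ is $\mathcal G_{t-1}$-measurable, including her prices and her locked set. Hence

$$\mathbb E[C_t^{\rm new}\mid\mathcal G_{t-1}]=C_t^{\rm old}.$$

If $C_t^{\rm old}=0$, it follows that $C_t^{\rm new}=0$ almost surely, and the trade is again affordable. In both cases $\mathbb E[D_t\mid\mathcal G_{t-1}]=D_{t-1}+\eta/T$. So $D_t$ is a submartingale with $\mathbb E\,D_T=1+\eta$.

Her requests are allowed because the plan's intervals are disjoint. Protection is never locked and $Y[s]$ is $\mathcal F_T$-measurable, which gives (3).

Suppose $Z[t]=1$. For each $s\le T$ covered by this job, $a[s]$ is unlocked when she trades in round $t$, and she knows that $W[s]=V[t]$. Her request therefore has weight

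$$y[t]=\min\left\{1,\frac{\theta\lambda V[t]}{vD_t}\right\}.$$

We have

$$V[t]\,y[t]\ge qV[t]-\frac{q^2vD_t}{4\theta\lambda}.$$

This is clear if $y[t]=1$, and otherwise it is the AM–GM inequality. Since her activation coin is fresh, her expected utility is

$$\mathbb E\sum_tY[t](1-\mathrm{Blk}[t])\,y[t]\;\ge\;q\,\mathbb E\sum_tY[t](1-\mathrm{Blk}[t])-\frac{q^2v}{4\theta\lambda}\,\mathbb E\sum_tK[t]Z[t]D_t.$$

The first expectation on the right is at least $(1-\delta)vT$. For the second, the submartingale property and (1) give

$$\mathbb E\sum_tK[t]Z[t]D_t\le\mathbb E\Big[D_T\sum_tK[t]Z[t]\Big]\le\lambda T(1+\eta).$$

This proves (4). $\square$

The second lemma relates blocking to the rivals' holdings. It allows the adversary to react to earlier activation coins. Let $N[t]$ be the number of active requests by other agents that cover round $t$. If $Z[t]=1$, Alice holds no unit at the start of her turn. Therefore

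$$Z[t]\,\mathrm{Blk}[t]=1\quad\Longrightarrow\quad N[t]\ge L.\tag{5}$$

**Lemma 5.2.** *Let Alice be agent $i$, and let $a_j$ denote agent $j$'s access at the end of round $T$. For every $t\in[T]$ and $\varepsilon>0$,*

$$\mathbb E\big[N[t]\mid\mathcal F_T\big]\le\mathbb E\Big[\sum_{j\ne i}a_j[t]\;\Big|\;\mathcal F_T\Big],\qquad\mathbb E\left[\frac{(1+\varepsilon)^{N[t]}}{\prod_{j\ne i}(1+\varepsilon a_j[t])}\;\middle|\;\mathcal F_T\right]\le1.$$

*Proof.* For $j\ne i$ and $r\le t$, let $y_{jr}$ be the weight of $j$'s request in round $r$ if she makes one that covers $t$, and let $y_{jr}=0$ otherwise. Let $\xi_{jr}$ indicate that there is such a request and that it is active. Then $N[t]=\sum_{j,r}\xi_{jr}$.

Condition on $\mathcal F_T$, the seed, and the coins of all turns before $j$'s turn in round $r$. Then $y_{jr}$ is determined, and $\xi_{jr}$ is Bernoulli with mean $y_{jr}$. Iterating over the turns gives

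$$\mathbb E\Big[\sum_{j,r}(\xi_{jr}-y_{jr})\;\Big|\;\mathcal F_T\Big]=0,\qquad\mathbb E\Big[\prod_{j,r}\frac{1+\varepsilon\xi_{jr}}{1+\varepsilon y_{jr}}\;\Big|\;\mathcal F_T\Big]=1.$$

Each $j$ makes at most one request covering $t$. That request locks $a_j[t]$ at a value no smaller than its weight. Both claims follow. $\square$

We can now state the main result of this section.

**Theorem 5.3.** *Suppose one unit is shared by $n$ agents whose entitlements are all at most $1/n$, as is the case with equal shares. For every $T$ there is a Futures Pseudo-Market, depending only on $n$ and $T$, that is $1/54$-robust.*

To construct the market, define the *conflict* between distinct agents $i$ and $j$ as

$$H_{ij}=\langle b_i,a_j\rangle+\langle b_j,a_i\rangle.$$

By (3) and Lemma 5.2, a bound on $\sum_jH_{ij}$ limits the expected value that agent $i$ loses to blocking. We want this sum to stay below $1$ for all agents at once, while each of them remains free to trade anywhere within a linear budget.

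For $S\subseteq[n]$, let

$$\mu(S)=\sum_{M}(-1)^{|M|}\prod_{\{i,j\}\in M}H_{ij},$$

where $M$ ranges over all matchings on $S$, including the empty one. We write $S-i$ for $S\setminus\{i\}$. Sorting the matchings by the partner of $i\in S$ gives

$$\mu(S)=\mu(S-i)-\sum_{j\in S-i}H_{ij}\,\mu(S-i-j).\tag{6}$$

Call the portfolios *safe* if $\mu(S)>0$ for every $S\subseteq[n]$.

**Lemma 5.4.** *For nonnegative symmetric weights $H_{ij}$, the following hold.*

*(a) If $\sum_{j\ne i}H_{ij}\le1/4$ for every $i$, the portfolios are safe.*

*(b) If the portfolios are safe, then $\sum_{j\ne i}H_{ij}<1$ for every $i$.*

*(c) If $\mu([n])>0$ and, for some $i$, $\mu$ is positive on all subsets of $[n]-i$, the portfolios are safe.*

*Proof.* Whenever $\mu$ is positive on all subsets of $S-i$, set $r_i(S)=\mu(S)/\mu(S-i)$. By (6),

$$r_i(S)=1-\sum_{j\in S-i}\frac{H_{ij}}{r_j(S-i)}.\tag{7}$$

For (a), induction on $|S|$ gives $r_i(S)\ge1-2\cdot\frac14=\frac12$, and hence $\mu(S)>0$.

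For (b), all the ratios are positive, so (7) shows that they are at most $1$. Applying (7) once more gives $\sum_{j\ne i}H_{ij}\le1-r_i([n])<1$.

For (c), we claim that $r_i(S)\ge r_i(S')$ whenever $i\in S\subseteq S'$ and $\mu$ is positive on all subsets of $S'-i$. By induction on $|S'|$, we have $r_j(S-i)\ge r_j(S'-i)>0$ for $j\in S-i$. So each term of the sum in (7) for $S$ is at most the corresponding term for $S'$, and the remaining terms for $S'$ are nonnegative. This proves the claim. Taking $S'=[n]$ gives $r_i(S)\ge r_i([n])>0$ for every $S$ containing $i$. $\square$

*Proof of Theorem 5.3.* Give every agent the initial portfolio

$$a_i[s]=\frac1{24n},\qquad b_i[s]=\frac3T,$$

and use the potential $\Phi=-\mu([n])$. By (6), $\Phi$ is affine in $h_i$, with prices

$$p_i^a[s]=\sum_{j\ne i}\mu([n]-i-j)\,b_j[s],\qquad p_i^b[s]=\sum_{j\ne i}\mu([n]-i-j)\,a_j[s].$$

Initially $H_{ij}=1/(4n)$, so the portfolios are safe by Lemma 5.4(a). A trade by agent $i$ does not decrease $\mu([n])$, and it leaves $\mu(S)$ unchanged when $i\notin S$. By Lemma 5.4(c), the portfolios remain safe after every trade. In particular, prices are always nonnegative.

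Let Alice be agent $i$, and let her follow the Forecast Trading Policy with $\theta=1/24$ and $\kappa=3$. Each $Y[t]$ is $\mathcal F_T$-measurable. Using (5), Lemma 5.2, (3) and Lemma 5.4(b) in turn, with all portfolios taken at the end,

$$\begin{aligned}\mathbb E\sum_tY[t]\,\mathrm{Blk}[t]&\le\mathbb E\sum_tY[t]N[t]\le\mathbb E\sum_tY[t]\sum_{j\ne i}a_j[t]\\&=\frac{vT}3\,\mathbb E\Big[D_T\sum_{j\ne i}\langle b_i,a_j\rangle\Big]\le\frac{1+\eta}3\,vT.\end{aligned}$$

Apply (4) with $\delta=(1+\eta)/3$ and $q=1/18$. As $\eta\to0$, the factor multiplying $vT$ tends to

$$\frac1{18}\cdot\frac23-\frac6{18^2}=\frac1{54}.$$

Letting $v$ approach $v_T^\star$ completes the proof. $\square$

**Remark 5.5.** Recurrence (6) computes the prices with $2^n\,\mathrm{poly}(n,T)$ arithmetic operations. We do not know whether a constant guarantee for one unit is possible in polynomial time. We also do not determine the best constant, which is at most $1/2$ in the limit of many agents even for independent demands [BFT23].

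## 6 Impossibility Results

The bounds in this section apply to all mechanisms, including those that know the agents' laws. Both use periodic demands with a uniformly random phase. Such demands are stationary and ergodic.

**Theorem 6.1.** *For any $L$ and any even $T$, no mechanism for $2L$ agents with equal shares is $c$-robust with $c>3/4$.*

*Proof.* Each agent learns a fair bit in round 1. The bit decides whether she has demand $(1,1)$ in all odd rounds or in all even rounds. Her value is zero in the remaining rounds. Here $\lambda=1/2$ and $v_T^\star=1/2$.

Fix a strategy for each agent, and run all of them with the bit "odd". Total utility is at most $LT/2$, so some agent receives at most $T/4$ in expectation. Let her rivals always behave as if their bits were "odd". Her expected utility is then at most

$$\frac12\cdot\frac T4+\frac12\cdot\frac T2=\frac34\,v_T^\star T.\qquad\square$$

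In this example a planner who saw the true bits could serve a $1-O(1/\sqrt L)$ fraction of every agent's demand. The loss of $1/4$ is therefore due to strategic behavior.

Unequal shares create a second obstruction, which we measure as follows.

**Definition 6.2 (Tiers).** Sort the agents by decreasing entitlement. If $\rho$ is the largest entitlement among the remaining agents, remove the first $\lfloor1/\rho\rfloor$ of them, or all of them if fewer remain, and call the removed set a *tier*. Repeat until no agent is left. Let $m$ be the number of tiers and $\rho_g$ the largest entitlement in tier $g$.

**Theorem 6.3.** *Let $m\ge2$, and let $T$ be a power of two with $T\ge\max\{2mn,\,4/\min_i\lambda_i\}$. No mechanism is $c$-robust with $c>10L/(m-1)$.*

In the proof, agents receive advance warning of their jobs one at a time, with the shortest jobs announced first. When an agent learns of her job, robustness forces the mechanism to promise her a probability of service that later reports cannot reduce. Each tier has enough agents to place promises inside a constant fraction of the time slots used by the next longer jobs. The promises therefore accumulate on some round, by $\Omega(c)$ per tier.

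*Proof.* For $0\le g\le m-1$, let $B_g$ be the least power of two that is at least $2/\rho_{g+1}$. Then $B_g<4/\rho_{g+1}$, so $B_g$ divides $T$. Partition $[T]$ into $B_g$ equal intervals, called *$g$-blocks*. Every $g$-block $I$ with $g\ge1$ lies in a $(g-1)$-block $\hat I$.

*The instance.* Agents in tier $m$ have no demand and follow fixed strategies. Number the other agents $1,2,\dots$, starting with tier $m-1$ and ending with tier 1. Agent $i$ in tier $g$ has an independent uniform phase $\varphi_i\in[T]$. In rounds congruent to $\varphi_i$ modulo $T$, she has a job of duration $2T/B_g$ and total value $1$. Her value is zero in other rounds. She learns $\varphi_i$ in round $\min\{i,\varphi_i\}$.

Since $2T/B_g\le\rho_{g+1}T\le\lambda_iT$, taking this job is a fair plan with rate $1/T$. It therefore suffices to show that if each of these agents has a strategy guaranteeing utility $c$, then $c\le10L/(m-1)$. Fix such strategies.

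*Promises.* Call a phase *late* if it exceeds $n$. For a profile $\varphi$ of late phases, let $P_i(\varphi)$ be the probability that $i$'s job is served when everyone follows these strategies. Let $u_i(\varphi_1,\dots,\varphi_i)$ be the minimum of $P_i$ over all late phases of the agents after $i$.

We claim that for all late $\varphi_1,\dots,\varphi_{i-1}$,

$$\frac1T\sum_{\varphi_i>n}u_i(\varphi_1,\dots,\varphi_i)\ge c-\frac nT.\tag{8}$$

An adversary facing $i$ can simulate the earlier agents with the given phases. An agent $j>i$ with a late phase behaves identically before round $j$, whatever that phase is. By round $j$ the adversary knows $\varphi_i$. So whenever $\varphi_i$ is late, it can simulate the later agents with the minimizing phases. The phase $\varphi_i$ fails to be late with probability $n/T$, and utility is at most $1$. This proves (8).

We now choose late phases one at a time. At any stage, let $\ell(s)$ be the sum of the promises $u_i$ of the jobs chosen so far that cover round $s$. For any late completion $\varphi$ we have $u_i\le P_i(\varphi)$, and at most $L$ jobs run in round $s$. Hence $\ell(s)\le L$ throughout.

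For a block $I$, let $M(I)=\max_{s\in I}\ell(s)$. Let $\Psi_g$ be the average of $M(I)$ over all $g$-blocks. These quantities never decrease as phases are chosen, and $\Psi_g\le\Psi_{g-1}\le L$.

*The gain from one tier.* Let $x$ be the value of $\Psi_g$ just before the phases of tier $g$ are chosen. Put $c_g=c-n/T-1/B_g$. We claim that these phases can be chosen so that afterwards

$$\Psi_{g-1}\ge x+c_g/9.\tag{9}$$

This is immediate if $c_g\le0$. Otherwise consider the gap $\Delta=x+c_g-\Psi_{g-1}$, which starts at no more than $c_g$. If $\Delta\le0$ at any point, choose the tier's remaining late phases arbitrarily.

Suppose $\Delta>0$, and let $i$ be the next agent. For a $g$-block $I$, let $w(I)$ be her largest promise over late phases in the $g$-block immediately before $I$. Set $w(I)=0$ if there is no such phase. A job that starts in that preceding block covers all of $I$. Only phases in the last block are left out, so by (8) the average of $w(I)$ is at least $c_g$.

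Over the $g$-blocks $I$, the average of $M(I)$ is at least $x$, and the average of $M(\hat I)$ equals $\Psi_{g-1}$. Thus some $I$ satisfies

$$M(I)+w(I)-M(\hat I)\ge\Delta.$$

Since $M(I)\le M(\hat I)$, we have $w(I)>0$. Choose the phase that attains $w(I)$. This raises $M(\hat I)$ by at least $\Delta$, so the new gap is at most $(1-1/B_{g-1})\Delta$.

Tier $g$ contains $\lfloor1/\rho_g\rfloor\ge1/(2\rho_g)>B_{g-1}/8$ agents. The final gap is therefore at most $e^{-1/8}c_g\le\frac89c_g$, which proves (9).

*Summing over tiers.* Apply (9) for $g=m-1,\dots,1$. We have $mn/T\le1/2$ and $\sum_{g=1}^{m-1}1/B_g\le\frac12\sum_g\rho_g\le L/2$. Therefore

$$L\ge\Psi_0\ge\frac19\sum_{g=1}^{m-1}c_g\ge\frac{(m-1)c-L}9,$$

and so $c\le10L/(m-1)$. $\square$

## 7 Generalized Allocation: Many Units and Arbitrary Shares

### 7.1 The optimal constant for many units

If $n\le L$, each agent can have her own unit. Otherwise, a product potential approaches the bound of Theorem 6.1 once $L$ is large compared with $\log n$.

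**Theorem 7.1.** *Suppose $n>L\ge16\ln n$. For all shares and all $T$, there is a Futures Pseudo-Market that is*

$$\left(\frac34-2\sqrt{\frac{\ln n}L}\right)\text{-robust.}$$

*It uses no information about the demand laws, and its prices take $O(nT)$ arithmetic operations per turn.*

*Proof.* Let $\varepsilon=2\sqrt{(\ln n)/L}\le1/2$. Use initial portfolios $a_i[s]=(1-\varepsilon)\lambda_i$ and $b_i[s]=1/T$, and the potential

$$\Phi=\sum_{i}\sum_{s}b_i[s]\,Q_i[s],\qquad Q_i[s]=\prod_{j\ne i}\big(1+\varepsilon a_j[s]\big).$$

No monomial contains two coordinates of the same agent, so $\Phi$ is affine in each portfolio. The prices are

$$p_i^b[s]=Q_i[s],\qquad p_i^a[s]=\varepsilon\,Q_i[s]\sum_{j\ne i}\frac{b_j[s]}{1+\varepsilon a_j[s]}.$$

They are nonnegative and can be computed in the stated time. The initial potential satisfies $\Phi_0\le n\,e^{\varepsilon(1-\varepsilon)L}$.

Let Alice be agent $i$, and let her follow the Forecast Trading Policy with $\theta=1-\varepsilon$ and $\kappa=1$. Take all portfolios at the end of round $T$. Since $\sum_tb_i[t]Q_i[t]\le\Phi\le\Phi_0$, equation (3) gives

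$$\mathbb E\sum_tY[t]\,Q_i[t]\le(1+\eta)\,vT\,\Phi_0.$$

Lemma 5.2 gives

$$\mathbb E\sum_tY[t]\,\frac{(1+\varepsilon)^{N[t]}}{Q_i[t]}\le vT.$$

By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_tY[t]\,\mathrm{Blk}[t]\le\mathbb E\sum_tY[t]\,(1+\varepsilon)^{(N[t]-L)/2}\le vT\sqrt{(1+\eta)\,\Phi_0\,(1+\varepsilon)^{-L}}.$$

Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, we have

$$\Phi_0(1+\varepsilon)^{-L}\le n\,e^{-\varepsilon^2L/2}=1/n.$$

Apply (4) with $q=1$ and $\delta=\sqrt{(1+\eta)/n}$, and let $\eta\to0$ and $v\to v_T^\star$. The resulting factor is

$$1-\frac1{\sqrt n}-\frac1{4(1-\varepsilon)}\ge\frac34-\frac\varepsilon2-\frac1{\sqrt n}.$$

The hypotheses force $\ln n\ge1$, so $1/\sqrt n\le1/\sqrt L\le\varepsilon/2$. The factor is therefore at least $3/4-\varepsilon$. $\square$

### 7.2 The optimal order for every vector of shares

Let $c^\star(\alpha,L)$ be the supremum of the factors $c$ for which a $c$-robust mechanism exists at every horizon $T$.

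**Theorem 7.2.** *For every $L$ and every vector of shares $\alpha$ with $m$ tiers,*

$$\frac1{54}\min\left\{1,\frac Lm\right\}\le c^\star(\alpha,L)\le20\min\left\{1,\frac Lm\right\}.$$

*Proof.* For the lower bound, choose $\min\{L,m\}$ tiers uniformly at random before round 1, and give each chosen tier one unit. Tier $g$ has at most $1/\rho_g$ agents, each with entitlement at most $\rho_g$. Theorem 5.3 therefore applies within that tier. Alice's tier is chosen with probability $\min\{1,L/m\}$, independently of her information.

For the upper bound, consider an agent with one single-round job in a uniformly random round, and take $T\ge1/\lambda$. Her benchmark equals her entire value, so $c^\star\le1$. If $m\ge2$, Theorem 6.3 also gives $c^\star\le10L/(m-1)\le20L/m$. $\square$

**Corollary 7.3.** *Suppose the largest share is at most $R$ times the smallest. If $L\ge\log_2R$, then $c^\star(\alpha,L)$ is at least a universal positive constant. For $L=1$, the infimum of $c^\star(\alpha,1)$ over all such share vectors is $\Theta(\log\log R/\log R)$ as $R\to\infty$.*

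*Proof.* For the lower bounds we may assume $m\ge2$. Let $\beta_g$ be the total entitlement of tier $g$. For $g<m$,

$$\beta_g\ge\lfloor1/\rho_g\rfloor\,\rho_{g+1}\ge\frac{\rho_{g+1}}{2\rho_g}.$$

Since $\sum_g\beta_g\le L$, the AM–GM inequality gives

$$\frac1R\le\frac{\rho_m}{\rho_1}\le\prod_{g<m}2\beta_g\le\left(\frac{2L}{m-1}\right)^{m-1}.$$

Hence $m-1\le\max\{4L,\log_2R\}$ in general, and $m=O(\log R/\log\log R)$ when $L=1$. Theorem 7.2 yields both lower bounds.

For tightness, let $L=1$ and fix an integer $k\ge2$. For $j=1,\dots,k$, take a class of $k^j$ agents, each with share $k^{-j-1}$. The shares sum to $1$, and their ratio is $k^{k-1}$. A tier that starts in class $j<k$ has $k^{j+1}$ agents, so it cannot exhaust class $j+1$. The next tier therefore exists and starts in a class numbered at most $j+1$. It follows that $m\ge k$. Choosing the largest $k$ with $k^{k-1}\le R$ and applying Theorem 7.2 completes the proof. $\square$

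## Appendix A: Missing Proof from Section 4

*Proof of Proposition 4.3.* Fix $\varepsilon\in(0,1)$. Using private i.i.d. coins, discard each selected job with probability $\varepsilon$, and call the resulting indicators $Z'[t]$. Adjoining an independent i.i.d. sequence preserves ergodicity. Define

$$Z_T[t]=Z'[t]\cdot\mathbf 1\Big\{\sum_{r=t-T+1}^{t}K[r]Z'[r]\le\lambda T\Big\}.$$

This rule is adapted and stationary, so its restriction to $[T]$ satisfies (2). It also satisfies (1). Indeed, if $t\le T$ is the last round in which it selects a job, then the window in the indicator contains all of $[1,t]$.

By the ergodic theorem, almost surely,

$$\frac1T\sum_{r=-T+1}^{0}K[r]Z'[r]\longrightarrow(1-\varepsilon)\,\mathbb E[KZ]<\lambda.$$

Thus $Z_T[0]\to Z'[0]$ almost surely. By dominated convergence, the rate of the plan $Z_T$ tends to $(1-\varepsilon)v$. Letting $\varepsilon\to0$ proves the first claim.

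In the i.i.d. model of [BFT23], the ideal utility is defined by optimizing over time-invariant request policies. Under such a policy, the residual holding time is a finite Markov chain with a single recurrent class. Running it in its stationary law gives a stationary ergodic process with the policy's long-run value and utilization. Alice can generate the history before round 1 with her private coins, so the first claim applies. $\square$
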